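\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{definition}{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\Z}{\hat{Z}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Expected Separable Overapproximation\\
for Distributed Block Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the main theorem of Mare\v{c}ek, Richt\'arik and Tak\'a\v{c} \cite{MRT}, the expected separable overapproximation for partially separable convex functions and distributed samplings. The assumptions and the constant are unchanged. The proof rests on the monotonicity of difference quotients, needs no auxiliary lemma, and obtains the constant by linearity of expectation. It extends to arbitrary samplings, where it sharpens two bounds of Salzo and Villa. An example shows that the second-moment arguments known for narrower classes of functions cannot prove the theorem.
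\end{abstract}

\section{Introduction}

When the data of an optimization problem are spread over a cluster, it is natural to let every computer update a few of its own variables at the same time. These updates interact, and the steps must be shortened to compensate. The central task in analyzing such a method is to decide by how much.

Mare\v{c}ek, Richt\'arik and Tak\'a\v{c} \cite{MRT} did this for the problem
\begin{equation}\label{eq:P}
\min_{x\in\R^N}\ [F(x):=f(x)+\Omega(x)],
\end{equation}
in which $\Omega$ is convex and block separable, and the smooth function $f$ is a sum of convex terms, each involving only a few blocks of variables. Their main theorem is an \emph{expected separable overapproximation} (ESO): a separable upper bound on the mean value of $f$ after one random step. It determines the step-length, and their complexity bounds follow from it by general results.

\subsection{Contributions}

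We reprove this theorem using difference quotients along single blocks. Such a quotient increases with the step-length, and smoothness bounds it by an affine function of the step-length. The first property lets us give all terms of $f$ that involve a block one common random step-length. The second means that only the mean of this step-length matters.

\begin{enumerate}
\item \textbf{Short proof.} Theorem~\ref{thm:eso} is the ESO of \cite{MRT} in full: the block norms are arbitrary, and Lipschitz constants are assumed for $f$ only, not for its terms. The whole proof is a chain of three elementary inequalities, and it uses nothing from the later sections.

\item \textbf{Arbitrary samplings.} The same chain gives an ESO for any sampling (Theorem~\ref{thm:general}). Its constants are at most those of two formulas in \cite{SV}, and can be smaller.

\item \textbf{A limit to simplification.} No argument that uses only the probabilities of sampling single blocks and pairs of blocks can prove Theorem~\ref{thm:eso} (Proposition~\ref{prop:pairs}).
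\end{enumerate}

\subsection{Related work}

\textbf{Partially separable functions.}
Richt\'arik and Tak\'a\v{c} \cite{RT} introduced the ESO and proved the single-computer case of Theorem~\ref{thm:eso}. The proof in \cite{MRT} extends theirs. It pads the terms of $f$ with dummy variables, applies Jensen's inequality to their Taylor remainders, symmetrizes by means of a lemma on iterated conditional expectations, and evaluates the second moment of a sum of hypergeometric variables. Our inequality \eqref{eq:jensen} is the Jensen step of these papers, and our sets $B_i$ descend from their padding.

\medskip\noindent
\textbf{Arbitrary samplings.}
The closest later work is that of Salzo and Villa \cite[Theorem 3.1(i) and Remark 3.2(iv)]{SV}, who treat general samplings with Hilbert norms. The idea of conditioning on the event that a given block is sampled appears there, and we use it too. Their two formulas, recalled in Section~\ref{sec:general}, can both exceed the constant of Theorem~\ref{thm:eso}. To recover it from the second one, one must still pad the terms and check that certain conditional laws coincide. The ingredient added here is the monotone comparison \eqref{eq:compare}, which leads to the constant directly.

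\medskip\noindent
\textbf{Stronger smoothness assumptions.}
Short second-moment proofs are known when $f$ has a fixed quadratic upper bound \cite{Hydra,Hydra2,QR}, or when each term has its own Lipschitz constants \cite{FR}. The resulting step-lengths are expressed through these additional data. Such proofs see the sampling only through its pair probabilities, so by Proposition~\ref{prop:pairs} they cannot give Theorem~\ref{thm:eso}.

\section{Notation and assumptions}

The notation follows \cite{MRT}.

\medskip\noindent
\textbf{Block structure.}
A vector $x\in\R^N$ consists of blocks $x^{(i)}\in\R^{N_i}$, where $i\in[n]:=\{1,\dots,n\}$. The matrix $U_i$ embeds $\R^{N_i}$ into $\R^N$ as block $i$, and $\nabla_i f$ is block $i$ of the gradient. For $S\subseteq[n]$ we put
\[
x_{[i]}:=U_ix^{(i)},\qquad x_{[S]}:=\sum_{i\in S}x_{[i]}.
\]

\noindent
\textbf{Norms.}
Each $\R^{N_i}$ carries an arbitrary norm $\|\cdot\|_{(i)}$, with dual $\|\cdot\|_{(i)}^*$. For a vector $w$ of positive weights, $\|x\|_w^2:=\sum_i w_i\|x^{(i)}\|_{(i)}^2$.

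\begin{assumption}[Properties of $f$]\label{ass:f}
The function $f:\R^N\to\R$ is differentiable and has the following properties.
\begin{enumerate}
\item \textbf{Partial separability.} We have $f=\sum_{J\in\calJ}f_J$ for a finite family $\calJ$ of subsets of $[n]$, where $f_J$ involves only the blocks in $J$. We write $\omega:=\max_{J\in\calJ}|J|$.
\item \textbf{Convexity.} Every $f_J$ is convex.
\item \textbf{Smoothness.} There are constants $L_1,\dots,L_n>0$ such that
\[
\|\nabla_if(x+U_iu)-\nabla_if(x)\|_{(i)}^*\le L_i\|u\|_{(i)}
\qquad(x\in\R^N,\ i\in[n],\ u\in\R^{N_i}).
\]
\end{enumerate}
\end{assumption}

We take $\omega\ge1$, as otherwise $f$ is constant. Integrating the smoothness condition along a segment gives the usual bound
\begin{equation}\label{eq:descent}
f(x+U_iu)\le f(x)+\ve{\nabla_if(x)}{u}+\tfrac{L_i}{2}\|u\|_{(i)}^2 .
\end{equation}

\begin{assumption}[Properties of $\Omega$]\label{ass:omega}
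We have $\Omega(x)=\sum_i\Omega_i(x^{(i)})$, with each $\Omega_i$ proper, closed and convex.
\end{assumption}

\section{Distributed block coordinate descent method}

Each of $C$ computers owns $s=n/C$ blocks and updates $\tau\in\{1,\dots,s\}$ of them per iteration.

\begin{assumption}[Distributed sampling]\label{ass:Z}
The set $[n]$ is partitioned into parts $P^{(1)},\dots,P^{(C)}$ of size $s$. The random set $\Z$ is the union of independent, uniformly random $\tau$-element subsets of the parts. Equivalently, $\Z$ is uniform among the sets having exactly $\tau$ elements in each part.
\end{assumption}

Every block is therefore sampled with probability
\[
p:=\frac{\tau}{s}=\frac{\E[|\Z|]}{n}.
\]

\noindent
\textbf{Block updates.}
Given parameters $\beta$ and $w$, let $h(x)$ be a minimizer over $h$ of
\[
H(x,h):=f(x)+\ve{\nabla f(x)}{h}+\tfrac{\beta}{2}\|h\|_w^2+\Omega(x+h).
\]
This problem splits over the blocks. The method of \cite{MRT} draws independent copies $Z_0,Z_1,\dots$ of $\Z$ and sets
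\begin{equation}\label{eq:method}
x_{k+1}=x_k+h(x_k)_{[Z_k]}.
\end{equation}

\section{Expected separable overapproximation (ESO)}

The parameters are chosen to satisfy the following inequality.

\begin{definition}[ESO, \cite{RT}]
Let $\Z$ be a random subset of $[n]$ containing each block with the same probability $p$. We write $(f,\Z)\sim ESO(\beta,w)$ if
\begin{equation}\label{eq:eso}
\E[f(x+h_{[\Z]})]\le f(x)+p\left(\ve{\nabla f(x)}{h}+\tfrac{\beta}{2}\|h\|_w^2\right)
\qquad\text{for all }x,h\in\R^N.
\end{equation}
\end{definition}

\begin{theorem}[{ESO, \cite[Section 4]{MRT}}]\label{thm:eso}
Suppose that Assumptions~\ref{ass:f} and~\ref{ass:Z} hold, and let $\xi:=\max_{c,J}|P^{(c)}\cap J|$. Then $(f,\Z)\sim ESO(\beta,L)$, where $L=(L_1,\dots,L_n)$ and
\begin{equation}\label{eq:beta}
\beta=1+(\xi-1)\,\frac{\tau-1}{\max\{1,s-1\}}+(C-1)\,\xi\,\frac{\tau}{s}.
\end{equation}
\end{theorem}

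\begin{proof}
Fix $x$ and $h$. By convexity, the difference quotients
\[
d_{J,i}(t):=\frac{f_J(x+th_{[i]})-f_J(x)}{t},\qquad t>0,
\]
are nondecreasing in $t$. Changing block $i$ affects only the terms with $J\ni i$, so \eqref{eq:descent} gives
\begin{equation}\label{eq:affine}
\sum_{J\ni i}d_{J,i}(t)=\frac{f(x+th_{[i]})-f(x)}{t}
\le\ve{\nabla_if(x)}{h^{(i)}}+\frac t2\,L_i\|h^{(i)}\|_{(i)}^2 .
\end{equation}
If $t=|\Z\cap J|\ge1$, then $x+h_{[\Z\cap J]}$ is the average of the $t$ points $x+th_{[i]}$, $i\in\Z\cap J$. Hence
\begin{equation}\label{eq:jensen}
f_J(x+h_{[\Z]})-f_J(x)\le\sum_{i\in\Z\cap J}d_{J,i}(|\Z\cap J|),
\end{equation}
and if $\Z\cap J$ is empty, both sides are zero.

Let $\E_i$ denote expectation given $i\in\Z$. For each $i$, fix a set $B_i\ni i$ with exactly $\xi$ elements in every part, and put $T_i:=|\Z\cap B_i|$. Then $\E_i[T_i]=\beta$: the three terms of \eqref{eq:beta} are the contributions of $i$, of the other $\xi-1$ elements of $B_i$ in its part, and of the $(C-1)\xi$ elements in the other parts.

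A set $J\in\calJ$ containing $i$ has at most $\xi$ elements in each part, so some permutation $\pi$ of $[n]$ that fixes $i$ and preserves the parts maps $J$ into $B_i$. Then $|\Z\cap J|\le|\pi(\Z)\cap B_i|$. Given $i\in\Z$, the sets $\pi(\Z)$ and $\Z$ have the same law. As $d_{J,i}$ is nondecreasing,
\begin{equation}\label{eq:compare}
\E_i[d_{J,i}(|\Z\cap J|)]\le\E_i[d_{J,i}(T_i)].
\end{equation}
Therefore
\begin{align*}
\E[f(x+h_{[\Z]})]-f(x)
&\overset{\eqref{eq:jensen}}{\le}p\sum_{i=1}^n\sum_{J\ni i}\E_i[d_{J,i}(|\Z\cap J|)]
\overset{\eqref{eq:compare}}{\le}p\sum_{i=1}^n\E_i\Big[\sum_{J\ni i}d_{J,i}(T_i)\Big]\\
&\overset{\eqref{eq:affine}}{\le}p\sum_{i=1}^n\Big(\ve{\nabla_if(x)}{h^{(i)}}+\frac\beta2\,L_i\|h^{(i)}\|_{(i)}^2\Big).\qedhere
\end{align*}
\end{proof}

We add two comments.
\begin{enumerate}
\item Several parts of the proof in \cite{MRT} have no counterpart above. We never condition on $|\Z\cap J|$, so the symmetrization lemma is not needed. The bound \eqref{eq:affine} is affine in $t$, so the hypergeometric law and its second moment do not arise. The terms $f_J$ are neither modified nor differentiated, and the linear part of \eqref{eq:eso} needs no separate treatment. Finally, the case $\Z\cap J=\emptyset$, whose details are omitted in \cite{MRT}, is just an empty sum.

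\item The proof explains the constant: $\beta$ is the expected number of sampled blocks in a largest admissible support, given that one particular block of it is sampled. It also shows that $\beta$ cannot be lowered. Take scalar blocks, a set $B$ with $\xi$ elements in each part, $f(x)=\frac12(\sum_{j\in B}x^{(j)})^2$ and $L_i=1$. At $x=0$, with $h$ the indicator vector of $B$, both sides of \eqref{eq:eso} equal $p\beta|B|/2$.
\end{enumerate}

\section{Iteration complexity}

The two complexity bounds in \cite{MRT} are obtained by inserting the ESO into general results from \cite{TTR} and \cite{RT}, both stated there for Euclidean block norms. For completeness we recall these deductions, which are not new. Let $\mu_f,\mu_\Omega\ge0$ be strong convexity parameters of $f$ and $\Omega$ with respect to $\|\cdot\|_L$.

\begin{corollary}[Based on \cite{TTR,RT}]
Suppose that Assumptions~\ref{ass:f}--\ref{ass:Z} hold and that \eqref{eq:P} has a minimizer $x^*$, with value $F^*$. Run \eqref{eq:method} from $x_0\in\operatorname{dom}F$, with $w=L$ and $\beta$ as in \eqref{eq:beta}, and let $\delta_k:=\E[F(x_k)]-F^*$.
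\begin{enumerate}
\item[(i)] If the block norms come from inner products, then
\[
\delta_k\le\frac{n}{n+C\tau k}\left(\tfrac\beta2\|x_0-x^*\|_L^2+\delta_0\right).
\]
\item[(ii)] If $\mu_f+\mu_\Omega>0$, $0<\epsilon<\delta_0$ and $0<\rho<1$, then $\Prob(F(x_k)-F^*\le\epsilon)\ge1-\rho$ whenever
\[
k\ge\frac{n}{C\tau}\,\frac{\beta+\mu_\Omega}{\mu_f+\mu_\Omega}\,\log\frac{\delta_0}{\epsilon\rho}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Write $x_+=x+h(x)_{[\Z]}$. Theorem~\ref{thm:eso} with the separability of $\Omega$, and the convexity of $f$, give respectively
\[
\E[F(x_+)]\le(1-p)F(x)+pH(x,h(x)),\qquad
H(x,y-x)\le F(y)+\tfrac{\beta-\mu_f}{2}\|y-x\|_L^2 .
\]

(i) Let $r(x):=\frac\beta2\|x-x^*\|_L^2$. Since $H(x,\cdot)$ is $\beta$-strongly convex,
\[
H(x,h(x))+r(x+h(x))\le H(x,x^*-x)\le F^*+r(x).
\]
Also $\E[r(x_+)]=(1-p)r(x)+p\,r(x+h(x))$. Thus $\delta_{k+1}+\E[r(x_{k+1})]\le(1-p)\delta_k+\E[r(x_k)]$. The sequence $\delta_k$ is nonincreasing because $H(x,h(x))\le F(x)$. Summing gives $(1+pk)\delta_k\le\delta_0+r(x_0)$.

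(ii) By \eqref{eq:descent} we have $\mu_f\le1\le\beta$, so $\lambda:=(\mu_f+\mu_\Omega)/(\beta+\mu_\Omega)$ lies in $(0,1]$. For $y=x+\lambda(x^*-x)$, strong convexity gives
\[
F(y)\le(1-\lambda)F(x)+\lambda F^*-\tfrac{\mu_f+\mu_\Omega}{2}\lambda(1-\lambda)\|x-x^*\|_L^2 .
\]
As $(\beta-\mu_f)\lambda=(\mu_f+\mu_\Omega)(1-\lambda)$, we get $H(x,h(x))\le H(x,y-x)\le(1-\lambda)F(x)+\lambda F^*$. Hence $\delta_k\le(1-p\lambda)^k\delta_0\le\epsilon\rho$, and Markov's inequality finishes the proof.
\end{proof}

\section{Other samplings}

In the proof of Theorem~\ref{thm:eso}, the permutations served only to establish \eqref{eq:compare}. We now show what takes their place for a general sampling, and that a comparison of means would not be enough.

\subsection{An ESO for arbitrary samplings}\label{sec:general}

Let $\Z$ be any random subset of $[n]$ with $p_i:=\Prob(i\in\Z)>0$ for all $i$. Write $\Prob_i$ for probability given $i\in\Z$. A maximum over the empty set is taken to be zero.

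\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{ass:f} holds, and let
\[
\beta_i:=\sum_{t=1}^{\omega}q_i(t),\qquad q_i(t):=\max_{J\ni i}\Prob_i(|\Z\cap J|\ge t).
\]
Then for all $x,h\in\R^N$,
\[
\E[f(x+h_{[\Z]})]\le f(x)+\sum_{i=1}^np_i\Big(\ve{\nabla_if(x)}{h^{(i)}}+\frac{\beta_i}{2}L_i\|h^{(i)}\|_{(i)}^2\Big).
\]
\end{theorem}

\begin{proof}
Blocks lying in no $J$ contribute nothing. For any other $i$, the function $q_i$ is nonincreasing with $q_i(1)=1$. So there is a random variable $T_i\in\{1,\dots,\omega\}$ with tail probabilities $q_i(t)$, and its mean is $\beta_i$. Take it independent of $\Z$. Every random variable $T\in\{1,\dots,\omega\}$ satisfies
\[
\E_i[d_{J,i}(T)]=d_{J,i}(1)+\sum_{t=2}^{\omega}\big(d_{J,i}(t)-d_{J,i}(t-1)\big)\Prob_i(T\ge t).
\]
The differences are nonnegative, so \eqref{eq:compare} holds for this $T_i$. The final chain in the proof of Theorem~\ref{thm:eso} now applies, with $p_i$ and $\beta_i$ in place of $p$ and $\beta$.
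\end{proof}

Salzo and Villa \cite{SV} obtain this inequality with $\beta_i$ replaced by either
\[
\E_i\Big[\max_{J\in\calJ}|\Z\cap J|\Big]
\qquad\text{or}\qquad
\sum_{k=1}^{\omega}k\,\max_{J\ni i}\Prob_i(|\Z\cap J|=k).
\]
Both are at least $\beta_i$. Indeed, $q_i(t)$ is at most $\Prob_i(\max_J|\Z\cap J|\ge t)$ and at most $\sum_{k\ge t}\max_{J\ni i}\Prob_i(|\Z\cap J|=k)$, and it remains to sum over $t$.

Each can be strictly larger, already under Assumption~\ref{ass:Z} with $C=1$. If $\tau=2$ and $\calJ$ consists of all pairs, the first equals $2$, while $\beta_i=1+1/(n-1)$. If $\tau=n$ and $\calJ=\{[1],\dots,[\omega]\}$, the second equals $\omega(\omega+1)/2$ for $i=1$, while $\beta_1=\omega$.

\subsection{Pair probabilities do not suffice}

The constant \eqref{eq:beta} is computed from the numbers $\Prob(\{i,j\}\subseteq\Z)$. One might therefore hope for a proof of Theorem~\ref{thm:eso} that uses nothing else about $\Z$. There is no such proof.

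\begin{proposition}\label{prop:pairs}
Let $\Z$ satisfy Assumption~\ref{ass:Z} with $C=3$, $s=2$ and $\tau=1$. There are a function $f$ satisfying Assumption~\ref{ass:f} and a sampling $\hat Y$ with
\[
\Prob(\{i,j\}\subseteq\hat Y)=\Prob(\{i,j\}\subseteq\Z)\qquad\text{for all }i,j\in[6],
\]
such that $(f,\hat Y)\sim ESO(\beta,L)$ fails for the constant \eqref{eq:beta}.
\end{proposition}

\begin{proof}
Take scalar blocks and the parts $\{1,2\}$, $\{3,4\}$, $\{5,6\}$. Let $\calJ$ consist of the eight sets with one element in each part, so that $\xi=1$ and $\beta=2$. Put $\sigma_J:=\prod_{j\in J}(-1)^j$. Changing the element of $J$ in one part flips $\sigma_J$. Hence, among the sets containing given $i$ and $j$ (possibly equal), both signs occur equally often. As $\Z$ is uniform on $\calJ$, the sampling $\hat Y$ that is uniform on the four sets with $\sigma_J=1$ has the required probabilities.

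Let $\gamma(u):=1+u/9$ for $|u|\le3$, and $\gamma(u):=0$ otherwise. The function $g(u):=\int_0^u\!\int_0^v\gamma(z)\,dz\,dv$ is convex and continuously differentiable, and it equals $u^2/2+u^3/54$ on $[-3,3]$. Define
\[
f(x):=\sum_{J\in\calJ}g(u_J),\qquad u_J:=\sigma_J\sum_{j\in J}x^{(j)}.
\]
As a function of $x^{(i)}$, the partial derivative $\nabla_if$ is continuous and has derivative $\sum_{J\ni i}\gamma(u_J)\ge0$ at all but finitely many points. The balance of signs gives $\sum_{J\ni i}u_J=0$. So this derivative equals $4$ if all four numbers $u_J$ lie in $[-3,3]$. Otherwise it has at most three nonzero terms, each at most $4/3$. Thus Assumption~\ref{ass:f} holds with $L_i=4$.

At $x=0$ and $h=(1,\dots,1)$, the right side of \eqref{eq:eso} is $\frac12\cdot\frac22\cdot24=12$. But every outcome of $\hat Y$ gives
\[
f(h_{[\hat Y]})=g(3)+3g(-2)+3g(1)+g(0)=12+\tfrac19 .\qedhere
\]
\end{proof}

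\section{Conclusions}

The ESO for distributed block coordinate descent follows from Jensen's inequality, a relabelling of the blocks, and the one-block smoothness bound, once all three are written in terms of difference quotients. The relabelling is the only step that uses more about the sampling than its pair probabilities, and Proposition~\ref{prop:pairs} shows that some such step is necessary.

\end{document}
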